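# Distributed Bayesian Gradient Descent on Smooth Strongly Convex Costs Needs No Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network minimize the average of smooth, strongly convex local costs that depend on an unknown parameter. Each agent sees only the value of its own cost, in Gaussian noise, at its current decision. Yang, Lei, Wen and Hong combined fractional Bayesian updating with distributed gradient descent for this problem. They proved convergence when the parameter set is finite and identifiable at every decision. We show that identifiability can be dropped if the likelihood power is held constant and ties are broken by a perturbation of size $t^{-K}$, for any $K\ge2$. The costs may range over any family of subpolynomial linear width, including infinite-dimensional families with uniformly bounded derivatives of every order. With the power that reproduces Bayes' rule and an arbitrary prior, the decisions converge to the true optimum at a polynomial rate for prior-almost every parameter. For affinely parametrized costs with a uniform prior on a convex body, they do so for every parameter. If the local costs are independent under the prior or share their unknown part, as always holds for one agent, the regret is $O(T^{1/2+\varepsilon})$, and the exponent $1/2$ is optimal. The proof shows that the lag of gradient descent behind the belief makes self-confirming states unstable under observation noise.

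## I. Introduction

### A. Backgrounds and Motivations

When a model is learned while it is being optimized, the decisions determine the data and the data determine the decisions. This loop can stall. The learner may settle at a suboptimal decision whose outcome it predicts correctly, and then nothing contradicts its belief. This is called *incomplete learning* [2]–[6].

Yang, Lei, Wen and Hong [1] study the loop over a network. Their agents apply a fractional Bayesian update, average log-beliefs with their neighbors, and take a gradient step on the expected cost. Their convergence theorem assumes finitely many parameters, each false one being distinguishable from the truth at *every* decision. That assumption removes the possibility of stalling. It already fails for one agent with cost $x^2/2-\theta x$, at $x=0$. Continuous parameter sets are left open in [1], and no rate is given for the decisions.

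We ask whether the loop reaches the optimum when nothing is assumed about identifiability and nobody explores. With a constant likelihood power and an arbitrarily small polynomial tie-breaker, it does.

### B. Problem Formulation and Challenges

Agents $i=1,\dots,N$ seek the solution $x_*$ of
$$\min_{x\in\mathbb R^d}\ J(x,\theta_*),\qquad J=\frac1N\sum_{i=1}^NJ_i ,$$
where $\theta_*\in\Theta$ is unknown. Agent $i$ knows the family $J_i(\cdot,\theta)$. At time $t$ it plays $x_i^t$ and observes
$$y_i^t=J_i(x_i^t,\theta_*)+\epsilon_i^t ,$$
where the $\epsilon_i^t$ are independent standard normal variables.

Values observed at one point need not reveal the gradient there, so the decisions must keep moving. The following heuristic explains why they do. Take $N=d=1$, and let $\lambda$ be the posterior variance of the gradient. A small displacement $u$ of the decision changes the believed gradient by an amount $w$ with $dw\approx\lambda u\,dB$, where $B$ is the accumulated noise.

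- A learner who optimizes at once has $u$ proportional to $w$. Then $w$ is a geometric Brownian motion and dies out.
- A learner who takes gradient steps of size $\alpha$ has $du\approx-\alpha w\,dt$. This second-order system grows at rate $(\alpha\lambda)^{2/3}$, while convexity damps it only at rate $\alpha$.

In the second case growth wins until $\lambda\approx\sqrt\alpha$. For $\alpha\approx1/t$ this is the accuracy needed for $\sqrt T$ regret.

A proof faces three obstacles. The posterior is neither Gaussian nor finite-dimensional. Each agent's noise enters through its own matrix, and these matrices need not be symmetric or commute. Finally, a small perturbation must be followed over many orders of magnitude while the beliefs and the decisions drift.

### C. Related Works

Incomplete learning occurs in adaptive control [2], [3], [6] and in Bayesian pricing [4], [5]. For finite reward structures, Slivkins, Xu and Zuo [7] show that the greedy rule succeeds exactly under a partial identifiability condition. Kaji, Kandori and Yamamoto [8] consider linear regression with a Gaussian prior. They prove that smooth rules satisfying a transversality condition fail to learn, almost surely, for almost every parameter. Their rules are functions of the posterior alone. Gradient descent is not, because it remembers its last decision.

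The standard remedies add a source of information: biased estimates [9], forced dispersion [10], random probing [11], or extra samples around each iterate [13], [14]. Greedy rules also succeed when exogenous contexts supply the variation [15]. In distributed optimization, [16] learns quadratic costs by least squares, and its estimation guarantee assumes stationary, ergodic, nonsingular regressors. Log-belief averaging is analyzed under identifiability in [17], [18]. We know of no earlier convergence theorem for posterior-mean gradient descent on a general family of costs that avoids identifiability, excitation and active sampling.

The scalar instability above, with its $2/3$ law, is classical [19], [20]. We prove the matrix version that we need, which must also tolerate adapted errors. Our measurement of information by determinants follows [21].

### D. Main Contribution

Throughout, the noise is Gaussian, the costs are smooth and strongly convex, the family has subpolynomial width, and the algorithm includes the $t^{-K}$ tie-breaker.

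1. We prove almost sure convergence at a polynomial rate with no identifiability condition (Theorem 1). This holds on average over any prior, and for every parameter in affine families with a uniform prior. It also holds for every parameter in a finite family (Corollary 1).
2. When the local costs are independent or share their unknown part, we obtain mean squared error $O(t^{-1/2+\varepsilon})$ and regret $O(T^{1/2+\varepsilon})$ (Theorem 2). No algorithm has a better worst-case regret exponent.
3. With the vanishing power used in [1], the same algorithm can fail with probability close to one (Proposition 1).

## II. Algorithm and Assumptions

### A. Algorithm Design

Fix a prior $\pi$ on $\Theta$, a weight matrix $W=[w_{ij}]$, and constants $\beta\in(0,1]$ and $K\ge2$. Put $\alpha_t=\gamma/t$ and $\sigma_t=t^{-K}$. Let the $\zeta_i^t$ be independent and uniform on the unit sphere of $\mathbb R^d$. We identify beliefs with their densities relative to $\pi$.

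**Algorithm 1.** Start at time $t_0$ from given decisions and from $q_i^{t_0}=\pi$. At time $t$, each agent observes $y_i^t$ and sets
$$b_i^t(\theta)\propto\exp\Big(-\frac{N\beta}2\big(y_i^t-J_i(x_i^t,\theta)\big)^2\Big)\,q_i^t(\theta),\qquad q_i^{t+1}(\theta)\propto\prod_jb_j^t(\theta)^{w_{ij}},$$
$$m_i^t=\int\nabla J_i(x_i^t,\theta)\,dq_i^t(\theta),\qquad x_i^{t+1}=\sum_jw_{ij}\big(x_j^t-\alpha_tm_j^t+\sigma_t\zeta_j^t\big).$$

**Remark 1.** This is the recursion analyzed in [1] with two changes: the likelihood power is the constant $N\beta$ instead of $\alpha_t$, and $\sigma_t\zeta_j^t$ is added. For $\beta=1/N$ each agent applies Bayes' rule locally. For $\beta=1$ the normalized geometric mean of the beliefs is the exact posterior.

**Remark 2.** The perturbation is summable, and $K$ may be as large as one likes. It cannot simply be deleted. For the cost $x^2/2-\theta x$ with a symmetric prior, the unperturbed algorithm started at $0$ never moves.

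### B. Assumptions

**Assumption 1 (Network).** $W$ is nonnegative and doubly stochastic, and $\|W-\mathbf 1\mathbf 1^\top/N\|\le\rho<1$.

**Assumption 2 (Costs and stepsize).** Each $J_i$ is measurable in $\theta$. In $x$ it is $\mu$-strongly convex with $L$-Lipschitz gradient, and $|J_i(0,\theta)|+|\nabla J_i(0,\theta)|\le L$. Moreover $\gamma\mu\ge1$ and $t_0\ge\gamma L$.

A gradient step on any mixture of these costs is $(1-\alpha_t\mu)$-Lipschitz. Hence all decisions, and $x_*$, stay in the ball $X$ about the origin of radius $\max\{\max_i|x_i^{t_0}|,(L+1/\gamma)/\mu\}$.

**Assumption 3 (Subpolynomial width).** For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For each $r\in(0,1)$, some space of continuous functions of dimension at most $C_\varepsilon r^{-\varepsilon}$ approximates all the $J_i(\cdot,\theta)$ within $r$, uniformly on $X$.

This holds for finite $\Theta$ and for any family contained in a finite-dimensional space. By polynomial approximation, it also holds whenever the $x$-derivatives of each order are bounded on compact sets uniformly in $\theta$.

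We treat two settings.

- **(B)** The prior $\pi$ is arbitrary, $\beta=1$, and $\theta_*$ is drawn from $\pi$. Expectations include this draw.
- **(L)** $\Theta$ is a convex body in $\mathbb R^p$, $\pi$ is uniform, and the costs are affine in $\theta$. Both $\beta\in(0,1]$ and $\theta_*\in\Theta$ are arbitrary.

The last assumption is needed only for the optimal rate. It always holds when $N=1$.

**Assumption 4 (No cancellation).** Either the functions $J_1(\cdot,\theta),\dots,J_N(\cdot,\theta)$ are independent under $\pi$, or the differences $J_i-J_j$ do not depend on $\theta$.

## III. Convergence Analysis

We first bound the total information that the agents can collect. We then show that a large posterior variance of the gradient forces them to collect information quickly. The variance is therefore rarely large, and convergence follows.

Constants $C,c>0$ may change from line to line. They depend on the constants of Section II and on any exponent that has been fixed. They do not depend on $\theta_*$, nor on $\pi$ in setting (B).

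### A. Belief Estimates

Let $\mathcal F_t$ be generated by the observations and perturbations before time $t$. Put $\bar x^t=\frac1N\sum_ix_i^t$ and $G_t=|\bar x^t-x_*|^2$. Since the $m_i^t$ are bounded, Assumption 1 gives
$$\max_i|x_i^t-\bar x^t|\le C/t.\tag{1}$$

Define
$$\Delta_j^t(\theta)=J_j(x_j^t,\theta)-J_j(x_j^t,\theta_*),\qquad h_j^t=\beta\big(\Delta_j^t\epsilon_j^t-\tfrac12(\Delta_j^t)^2\big).$$
The log-beliefs $\ell_i^t(\theta)=\log\big(q_i^t(\theta)/q_i^t(\theta_*)\big)$ satisfy $\ell_i^{t+1}=\sum_jw_{ij}(\ell_j^t+Nh_j^t)$. Their average is $\ell^t=\sum_{k<t}\sum_jh_j^k$, and
$$\ell_i^t-\ell^t=\sum_{k<t}\sum_j\big(N[W^{t-k}]_{ij}-1\big)h_j^k,\qquad \big|N[W^{t-k}]_{ij}-1\big|\le N\rho^{t-k}.\tag{2}$$

Let $p_t$ be the probability measure proportional to $e^{\ell^t}\pi$. Put
$$g_j^t(\theta)=\nabla J_j(\bar x^t,\theta)-\nabla J_j(\bar x^t,\theta_*),\qquad g^t=\frac1N\sum_jg_j^t,$$
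$$\lambda_t=\operatorname{Var}_{p_t}(g^t),\qquad\nu_t^2=|\nabla J(\bar x^t,\theta_*)|^2+\sum_j\int|g_j^t|^2dp_t .$$
Here the variance of a vector is the trace of its covariance. Clearly $\lambda_t\le\nu_t^2\le C$.

We work at one scale at a time. Let $T$ be a large power of two, and apply Assumption 3 with $r=T^{-3}$. Choose an Auerbach basis of the approximating space, that is, a basis whose vectors and coordinate functionals all have norm one. Use one copy of it for each agent. This gives a dimension $D=T^{o(1)}$, features $\phi_j^t=\phi_j(x_j^t)\in\mathbb R^D$ and coefficients $a(\theta)$ such that
$$|\phi_j^t|\le\sqrt D,\qquad|a(\theta)|\le C\sqrt D,\qquad|\Delta_j^t(\theta)-a(\theta)^\top\phi_j^t|\le2T^{-3}.$$

Set $H=D\log^3T$, so that $H=T^{o(1)}$. We write $\tilde O(Z)$ for a quantity bounded by $H^CZ$. Let
$$V_t=I+\sum_{k<t}\sum_j\phi_j^k\phi_j^{k\top},\qquad S_t(\theta)=\sum_{k<t}\sum_j\Delta_j^k(\theta)^2,\qquad\mathcal A_t=\{\theta:S_t(\theta)\le H^2\}.$$
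For $t\le3T$ we have $\log\det V_t\le H/2$ and $\|a(\theta)\|_{V_t}\le S_t(\theta)^{1/2}+C\sqrt D$. Consequently, for every $k$,
$$\|a(\theta)\|_{V_t}\le2H,\qquad|\Delta_j^k(\theta)|\le2H\|\phi_j^k\|_{V_t^{-1}}+2T^{-3}\qquad(\theta\in\mathcal A_t).\tag{3}$$

Call $t$ *regular* if $|\epsilon_j^k|\le\log T$ for all $j$ and all $k<t$, and $p_t(\mathcal A_t^c)\le e^{-H}$. At a regular time, (2) gives $|\ell_i^t-\ell^t|\le C\log T$ on $\Theta$, and hence $q_i^t(\mathcal A_t^c)\le e^{-H/2}$.

Lemmas 1, 2 and 4–6 assume Assumptions 1–3 and setting (B) or (L).

**Lemma 1.** There is an event $\mathcal R$ of probability at least $1-T^{-3}$ on which every $t\le3T$ is regular and satisfies
$$|\ell^t/\beta+S_t/2|\le S_t/4+2H\quad\text{on }\Theta.\tag{4}$$
On this event, $\sum_{T\le t<2T}\max_i\|q_i^t-p_t\|_{TV}^2=\tilde O(1)$.

*Proof.* By the self-normalized inequality [21, Thm. 1], with probability at least $1-T^{-4}$ and for all $t\le3T$,
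$$\Big\|\sum_{k<t}\sum_j\phi_j^k\epsilon_j^k\Big\|^2_{V_t^{-1}}\le\log\det V_t+8\log T\le H .$$
With probability at least $1-T^{-4}$, all noises up to time $3T$ are at most $\log T$ in modulus. On both events,
$$\Big|\sum_{k<t}\sum_j\Delta_j^k\epsilon_j^k\Big|\le\sqrt H\big(S_t^{1/2}+C\sqrt D\big)+1\le S_t/4+2H,$$
which is (4).

Let $\mathcal B$ be the set of $\theta$ whose costs are all within $1/T$ of the true ones on $X$. We claim that $\pi(\mathcal B)\ge e^{-H}$. In (L), $\mathcal B$ contains $\theta_*+cT^{-1}(\Theta-\theta_*)$, which suffices. In (B), rounding the coefficients partitions $\Theta$ into at most $T^{3D}\le e^{H/2}$ cells, in each of which the costs differ by at most $1/T$. The probability that $\theta_*$ falls in a cell of mass below $e^{-H}$ is at most $e^{-H/2}$.

On $\mathcal B$ we have $S_t\le1$, so (4) gives $\int e^{\ell^t}d\pi\ge e^{-4H}$. Off $\mathcal A_t$ it gives $\ell^t\le2H-\beta H^2/4$. Thus $t$ is regular.

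Finally, $\|q_i^t-p_t\|_{TV}\le C\sup_{\mathcal A_t}|\ell_i^t-\ell^t|+Ce^{-H/2}$. By (3), $|h_j^k|=\tilde O(\|\phi_j^k\|_{V_{k+1}^{-1}}+T^{-3})$ on $\mathcal A_t$ for $k<t$. Also
$$\sum_{k<2T}\sum_j\|\phi_j^k\|^2_{V_{k+1}^{-1}}=\sum_{k<2T}\operatorname{tr}(I-V_{k+1}^{-1}V_k)\le\log\det V_{2T}\le H .$$
The last claim follows from (2), since convolution with a geometric sequence is bounded on $\ell^2$. ∎

The next lemma relates posterior variance to actual error. Define
$$\Lambda_T=\frac1T\sum_{T\le t<2T}\mathbb E\lambda_t,\qquad\mathcal G_T=\mathbb E\max_{T\le t\le2T}G_t,\qquad Y_T=\mathcal G_{T/2}+\mathcal G_T+\Lambda_{T/2}+T^{-1}.$$

**Lemma 2.**

(a) If $T\le t<2T$ and $\psi$ is $g^t$ or one of the $g_j^t$, then $\mathbb E\int|\psi|^2dp_t\le H^C\,\mathbb E\operatorname{Var}_{p_t}\psi+T^{-2}$.

(b) For every $\lambda>0$, $\mathbb P(\max_{T\le t<2T}\lambda_t\ge\lambda)\le H^CY_T/\lambda$.

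*Proof.* In (B), $p_t$ is the law of $\theta_*$ given $\mathcal F_t$. So the left side of (a) equals $2\,\mathbb E\operatorname{Var}_{p_t}\psi$. Moreover,
$$\lambda_t\le\mathbb E\big[|\nabla J(\bar x^t,\theta_*)|^2\mid\mathcal F_t\big]\le L^2\,\mathbb E\big[\max_{T\le k\le2T}G_k\mid\mathcal F_t\big],$$
and Doob's maximal inequality gives (b).

In (L), work on $\mathcal R$ and fix $\theta'\in\mathcal A_t$. The function $\ell^t$ is concave, and (4) gives $\ell^t(\theta')\ge\sup\ell^t-2H^2$. Hence the map $\theta\mapsto(1-H^{-2})\theta+H^{-2}\theta'$ lowers $\ell^t$ by at most $2$. Its Jacobian is bounded below, so it pushes $p_t$ forward to a measure bounded by $Cp_t$. It shifts the mean of an affine function $\psi$ by $H^{-2}(\psi(\theta')-\int\psi\,dp_t)$. By Jensen's inequality,
$$\Big|\psi(\theta')-\int\psi\,dp_t\Big|^2\le CH^4\operatorname{Var}_{p_t}\psi\qquad(\theta'\in\mathcal A_t).\tag{5}$$
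Taking $\theta'=\theta_*$ proves (a).

For (b), let $T/2\le k<T\le t<2T$. Since $\mathcal A_t\subset\mathcal A_k$, we have $p_t(\mathcal A_k^c)\le e^{-H}$. Applying (5) at time $k$ and using the Lipschitz bound gives $\lambda_t=\tilde O(\lambda_k+G_k+G_t+e^{-H})$. Averaging over $k$ yields $\mathbb E\max_t\lambda_t=\tilde O(Y_T)$. Markov's inequality finishes the proof. ∎

### B. Instability of Uninformative Trajectories

The following statement about linear systems is proved in the Appendix.

**Lemma 3.** There is $A_0=A_0(d,N)\ge1$ with the following property. Fix $\eta\in(0,1/10]$ and $c_1,K_1>0$. Let $T^{1/2}\le\tau\le T$. Let $B_1,\dots,B_N$ be $d\times d$ matrices with $\|B_j\|\le T^{2\eta}$ whose sum has an eigenvalue of modulus at least $c_1$. Then there is a unit vector $e$, depending only on these data, for which the following holds.

Let $(u_t,v_t,\omega_t)$ be adapted, with $v_0=0$ and $u_0$ a nonzero multiple of $e$. Suppose that, before a stopping time $\mathsf t$,
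$$u_{t+1}=u_t+\frac{v_t+\omega_t}\tau,\qquad v_{t+1}=v_t+\frac1{\sqrt\tau}\sum_jB_ju_t\,\epsilon_j^t,\qquad|\omega_t|\le T^{-A_0\eta}\max_{k\le t}|u_k|,\tag{6}$$
where $\epsilon^t$ is a standard normal vector independent of the past. Then, with probability $1-o(1)$ uniformly as $T\to\infty$, either $\mathsf t\le\tau\log^2T$, or $|u_t|+|v_t|\ge T^{K_1}|u_0|$ for some $t\le\tau\log^2T$.

Put $A=A_0+2$, fix $0<\eta\le1/(12A)$, and let $\kappa=T^{-A\eta}$. For a level $\lambda$ with $T^{-1/2+2A\eta}\le\lambda\le C$, define the window length
$$n=\lceil H(T/\lambda)^{2/3}\rceil,\qquad\text{so that }n\le\kappa T .$$
We use two notions for a time $s\in[T,2T)$.

- It is a *$\lambda$-time* if it is regular, $\lambda_s\ge\lambda$, and $\nu_s^2\le T^\eta\lambda$.
- It is *informative* if $\sum_{s\le k<s+n}\sum_j\|\phi_j^k\|^2_{V_s^{-1}}>\kappa^2$.

**Lemma 4.** For each fixed $\theta_*$, a $\lambda$-time $s$ is informative with conditional probability at least $1/3$ given $\mathcal F_s$.

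*Proof.* Condition on $\mathcal F_s$, and drop the index $s$ from $\mathcal A_s$, $\nu_s$, $g_j^s$ and $g^s$. Let $\hat p$ be $p_s$ conditioned on $\mathcal A$, and let $\|\cdot\|_2$ be the norm of $L^2(\hat p)$. Then $\|g_j\|_2\le2\nu$. From $(T/\lambda)^{2/3}\le n\le\kappa T$ and $\lambda\le\nu^2\le C$ we get
$$\kappa\nu^2\sqrt n\ge1,\qquad\kappa\nu\ge cT^{-1/3}.\tag{7}$$

Set
$$\tau=(\alpha_s\lambda)^{-2/3},\qquad B_j=-\beta\lambda^{-1}\operatorname{Cov}_{\hat p}(g,g_j).$$
Then $\|B_j\|\le4T^\eta$. The sum of the $B_j$ is $-N\beta\lambda^{-1}\operatorname{Cov}_{\hat p}(g,g)$, and this covariance has trace at least $\lambda/2$. So Lemma 3 applies with $c_1=\beta/(2d)$ and provides a direction $e$. Note that $n=\tilde O(\tau)$ and $\tau\log^2T=o(n)$.

*Step 1: a twin run.* Let $s_1=s+\lceil\log^2T\rceil$. Run the algorithm a second time with the same randomness, except that $\zeta_1^{s_1-1}$ is reflected in the hyperplane $e^\perp$. The two runs have the same conditional law. It therefore suffices to show that $s$ is uninformative in both with probability $o(1)$.

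Primes mark the second run, and $\delta$ marks the difference between the runs. Put
$$u_t=\delta\bar x^t,\qquad U_t=\max_{s_1\le k\le t}\max_j|\delta x_j^k| .$$
At time $s_1$ the beliefs agree, $u_{s_1}$ is parallel to $e$, and $U_{s_1}\le N|u_{s_1}|$. With probability $1-o(1)$ we have $|e^\top\zeta_1^{s_1-1}|\ge1/T$, and then $|u_{s_1}|\ge T^{-K-2}$. Assume this from now on.

*Step 2: stopping.* Let $\mathsf t_1$ be the first $t\ge s$, capped at $s+n$, at which one of the following fails in either run:

1. $\sum_{s\le k\le t}\sum_j\|\phi_j^k\|^2_{V_s^{-1}}\le\kappa^2$;
2. $|\epsilon_j^k|\le\log T$ for all $j$ and all $k<t$;
3. $\|\sum_{s\le k<t}\sum_j\phi_j^k\epsilon_j^k\|_{V_s^{-1}}\le H\kappa$;
4. $\int_{\mathcal A^c}e^{\ell^t-\ell^s}dp_s\le Te^{-H}$.

The probability that one of conditions 2–4 fails at $\mathsf t_1$ is $o(1)$. For condition 2, use the Gaussian tail. For condition 3, use Doob's inequality: by condition 1, the stopped martingale has second moment at most $\kappa^2$. For condition 4, use the maximal inequality for nonnegative supermartingales, which applies because $\beta\le1$.

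Let $s_1\le t<\mathsf t_1$. By (2), (3) and conditions 1–4, both runs satisfy
$$\sup_{\mathcal A}\sum_{s\le k\le t}\sum_j(\Delta_j^k)^2=\tilde O(\kappa^2),\qquad\sup_{\mathcal A}|\ell_i^t-\ell^s|=\tilde O(\kappa),\qquad q_i^t(\mathcal A^c)\le e^{-H/2}.\tag{8}$$
Here the terms of (2) with $k<s$ contribute only $O(\rho^{\log^2T}\log T)$.

Let $R_t$ be the largest value of $|x_j^k-\bar x^s|$ over $s\le k\le t$, all $j$, and both runs. By (8), $|\frac1N\sum_jm_j^t|\le C(\nu+R_t)$. Summing the steps and using (1) gives
$$R_t\le C\,T^{-1}\log^2T+C\kappa(\nu+R_t).$$
By (7), $R_t\le C\kappa\nu$. Integrating the gradient along the segment between the two decisions, we obtain
$$\delta\Delta_j^t=(g_j+r_j^t)^\top\delta x_j^t,\qquad\sup_\Theta|r_j^t|\le C\kappa\nu,\tag{9}$$
where $r_j^t$ is $\mathcal F_t$-measurable.

Put $M_j^t=\sum_{s_1\le k<t}\delta x_j^k\epsilon_j^k$. With probability $1-o(1)$, for all $s_1\le t\le\mathsf t_1$,
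$$|M_j^t|\le H\sqrt n\,U_t,\qquad\Big\|\sum_{s_1\le k<t}r_j^{k\top}\delta x_j^k\,\epsilon_j^k\Big\|_2\le H\kappa\nu\sqrt n\,U_t.\tag{10}$$
To see this, stop each martingale when $U_k$ exceeds a given dyadic level, and apply Doob's inequality in Hilbert space. Each level fails with probability $O(H^{-2})$. There are $O(\log T)$ levels between $T^{-K-2}$ and the diameter of $X$.

Let $\mathsf t$ be the minimum of $\mathsf t_1$ and the first time at which (10) fails. Outside an event of probability $o(1)$, if $s$ is uninformative in both runs, then $\mathsf t=s+n$.

*Step 3: the difference of the believed gradients.* Let $s_1\le t<\mathsf t$. By (9),
$$\delta h_j^k=\beta\,(g_j+r_j^k)^\top\delta x_j^k\,\Big(\epsilon_j^k-\tfrac12\big(\Delta_j^k+\Delta_j'^{\,k}\big)\Big).$$
Sum over $k$ and $j$. The term containing $r_j^k\epsilon_j^k$ is bounded by (10). The terms containing $\Delta$ and $\Delta'$ are bounded by the Cauchy–Schwarz inequality and (8). Also, (2) gives $\|\delta\ell_i^t-\delta\ell^t\|_2=\tilde O(\nu U_t)$, and $\kappa\sqrt n\ge c$ by (7). Hence
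$$\Big\|\delta\ell_i^t-\beta\sum_jg_j^\top M_j^t\Big\|_2=\tilde O(\kappa\nu\sqrt n\,U_t),\qquad\|\delta\ell_i^t\|_2=\tilde O(\nu\sqrt n\,U_t).\tag{11}$$

Put $\psi(\theta)=\nabla J_i(x_i'^{\,t},\theta)-\nabla J_i(x_i'^{\,t},\theta_*)$, so that $\psi=g_i+O(\kappa\nu)$. Then
$$\delta m_i^t=\int\psi\,d(q_i^t-q_i'^{\,t})+O(U_t).$$
Conditioning both beliefs on $\mathcal A$ changes this by $O(e^{-H/2})=O(U_t)$.

Join the conditioned beliefs by the probability measures
$$\hat q_\vartheta\propto\exp\big(\ell_i'^{\,t}-\ell^s+\vartheta\,\delta\ell_i^t\big)\,\hat p,\qquad0\le\vartheta\le1 .$$
By (8), their densities relative to $\hat p$ are $1+\tilde O(\kappa)$. Therefore
$$\int\psi\,d(\hat q_1-\hat q_0)=\int_0^1\operatorname{Cov}_{\hat q_\vartheta}(\psi,\delta\ell_i^t)\,d\vartheta=\operatorname{Cov}_{\hat p}(g_i,\delta\ell_i^t)+\tilde O\big(\kappa\nu\|\delta\ell_i^t\|_2\big).$$
Combining this with (7) and (11) gives
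$$\delta m_i^t=\beta\sum_j\operatorname{Cov}_{\hat p}(g_i,g_j)M_j^t+\tilde O(\kappa\nu^2\sqrt n\,U_t).\tag{12}$$

*Step 4: reduction to Lemma 3.* By (10) and (12), $|\delta m_i^t|=\tilde O(\sqrt n\,U_t)$. Since $\delta x_i^{t+1}=\sum_jw_{ij}(\delta x_j^t-\alpha_t\delta m_j^t)$, Assumption 1 gives
$$\max_j|\delta x_j^t-u_t|\le C\rho^{t-s_1}|u_{s_1}|+\tilde O(\sqrt n\,U_t/T).$$
It follows that $U_t\le C\max_{k\le t}|u_k|$. It also follows that replacing $\delta x_j^k$ by $u_k$ in $M_j^t$ changes it by
$$\tilde O\big((1+n^{3/2}/T)U_t\big)=\tilde O(\kappa\sqrt n\,U_t).$$

Define $v_t=\tau^{-1/2}\sum_{s_1\le k<t}\sum_jB_ju_k\epsilon_j^k$. Then $|v_t|=\tilde O(T^\eta U_t)$. Averaging (12) over $i$ and using $\nu^2\le T^\eta\lambda$ gives
$$\frac1N\sum_i\delta m_i^t=-\lambda\sqrt\tau\,\big(v_t+\tilde O(\kappa T^\eta U_t)\big).$$
Now $\alpha_s\lambda\sqrt\tau=1/\tau$ and $\alpha_t=\alpha_s(1+O(\kappa))$. Hence $(u_t,v_t)$ satisfies the recursion in (6) with
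$$|\omega_t|=\tilde O(\kappa T^\eta U_t)\le T^{-A_0\eta}\max_{k\le t}|u_k| .$$

Apply Lemma 3 from time $s_1$ with $K_1=K+4$. Before $\mathsf t$ we have $|u_t|+|v_t|\le T$, whereas $T^{K_1}|u_{s_1}|\ge T^2$. So, with probability $1-o(1)$, $\mathsf t\le s_1+\tau\log^2T<s+n$. By Step 2, both runs are uninformative with probability $o(1)$. ∎

**Lemma 5.** The set $\mathcal T_\lambda$ of $\lambda$-times satisfies
$$\mathbb E|\mathcal T_\lambda|\le H^C\,T^{2/3+2A\eta}\lambda^{-2/3}\,\mathbb P(\mathcal T_\lambda\ne\emptyset).$$

*Proof.* If $s$ is informative, then $\det V_{s+n}\ge(1+\kappa^2)\det V_s$. Since $\log\det V_{3T}\le H/2$, each residue class modulo $n$ contains at most $H/\kappa^2$ informative times. By Lemma 4, $\mathbb E|\mathcal T_\lambda|$ is at most three times the expected number of informative $\lambda$-times. That number is at most $nH\kappa^{-2}$, and it is zero when $\mathcal T_\lambda$ is empty. ∎

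### C. Convergence to the True Solution

**Lemma 6.** If $\Lambda_T=O(T^{-r})$ for some $r\in[0,1/2]$, then $\mathcal G_T=O(T^{-r'})$ for every $r'<r$.

*Proof.* Write $\bar x^{t+1}=\bar x^t-\alpha_t(\nabla J(\bar x^t,\theta_*)+\xi_t)$. By (1) and $K\ge2$,
$$|\xi_t|\le\Big|\int g^tdp_t\Big|+C\max_i\|q_i^t-p_t\|_{TV}+C/t .$$
Lemmas 1 and 2(a) give $\frac1T\sum_{T\le t<2T}\mathbb E|\xi_t|^2=\tilde O(\Lambda_T+1/T)$.

The contraction property of the gradient step and the convexity of the square give
$$G_{t+1}\le(1-\alpha_t\mu)G_t+\alpha_t|\xi_t|^2/\mu .$$
Since $\gamma\mu\ge1$, we have $\prod_{T\le t<2T}(1-\alpha_t\mu)\le1/2$. Therefore
$$\mathbb EG_{2T}\le\tfrac12\mathbb EG_T+\tilde O(\Lambda_T+1/T),\qquad\mathcal G_T\le\mathbb EG_T+\tilde O(\Lambda_T+1/T).$$
The claim follows because $2^{-r'}>1/2$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, in setting (B) or (L). There is $c_0=c_0(d,N)>0$ such that
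$$\mathbb E\max_i|x_i^t-x_*|^2\le Ct^{-c_0}.$$
Moreover, almost surely, $\max_i|x_i^t-x_*|^2=O(t^{-c})$ for every $c<c_0$. In particular, every $x_i^t$ converges to $x_*$.

*Proof.* Take $\eta=1/(12A)$ and $\lambda=C_0T^{-\eta}$, where $C_0\ge1$ bounds all the $\nu_t^2$. Every regular time with $\lambda_t\ge\lambda$ is then a $\lambda$-time. By Lemmas 1 and 5,
$$\Lambda_T\le\lambda+CT^{-3}+H^CT^{-1/6+\eta}=O(T^{-\eta}).$$
Lemma 6 and (1) give the first claim with $c_0=\eta/2$. The second follows from the bound on $\mathcal G_T$, Markov's inequality and the Borel–Cantelli lemma along dyadic $T$. ∎

**Theorem 2.** Let Assumptions 1–4 hold, in setting (B) or (L). For every $\varepsilon>0$ and every agent $i$,
$$\mathbb E|x_i^t-x_*|^2\le Ct^{-1/2+\varepsilon},\qquad\sum_{t\le T}\mathbb E\big[J(x_i^t,\theta_*)-J(x_*,\theta_*)\big]\le CT^{1/2+\varepsilon}.$$
The constant depends on $\varepsilon$, but not on $\pi$ in (B) or on $\theta_*$ in (L).

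*Proof.* The likelihood factorizes over the agents, so costs that are independent under $\pi$ remain independent under $p_t$. Either case of Assumption 4 therefore gives $\sum_j\operatorname{Var}_{p_t}g_j^t\le N^2\lambda_t$. By Lemma 2(a),
$$\frac1T\sum_{T\le t<2T}\mathbb E\nu_t^2=\tilde O(\Lambda_T+Y_T).$$

Fix a small $\eta$, put $\lambda_{\min}=T^{-1/2+2A\eta}$, and split the times that contribute to $\Lambda_T$ into three groups.

- Times that are irregular, or have $\lambda_t<\lambda_{\min}$, contribute at most $2\lambda_{\min}$.
- Times with $\lambda_t<2T^{-\eta}\nu_t^2$ contribute $\tilde O(T^{-\eta}(\Lambda_T+Y_T))$.
- Every other time is a $\lambda$-time with $\lambda_t<2\lambda$, for one of $O(\log T)$ levels $\lambda=2^l\lambda_{\min}$.

By Lemmas 5 and 2(b), each level contributes at most
$$H^CT^{-1/3+2A\eta}\lambda^{1/3}\min\{1,Y_T/\lambda\}\le H^CT^{-1/3+2A\eta}Y_T^{1/3}\le H^C\big(T^{-\eta}Y_T+T^{-1/2+4A\eta}\big).$$
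The last step is Young's inequality. Absorbing the multiple of $\Lambda_T$ into the left side, we obtain
$$\Lambda_T=\tilde O\big(T^{-\eta}Y_T+T^{-1/2+4A\eta}\big).\tag{13}$$

Suppose that $\Lambda_T=O(T^{-r})$ with $r\in[0,1/2]$. Lemma 6 gives $Y_T=O(T^{-r+\eta/4})$. Then (13) improves the exponent $r$ to $\min\{r+\eta/2,\ 1/2-5A\eta\}$. Starting from $r=0$, we reach $1/2-5A\eta$ after finitely many steps.

Since $\eta$ is arbitrary, Lemma 6 and (1) give the first bound. The second follows from $J(x,\theta_*)-J(x_*,\theta_*)\le\frac L2|x-x_*|^2$. ∎

**Corollary 1.** Let $\Theta$ be finite, let $\pi$ have full support, and let $\beta=1$. Under Assumptions 1 and 2, the conclusions of Theorem 1 hold for every fixed $\theta_*$. If Assumption 4 also holds, so do those of Theorem 2. In both cases $C$ is replaced by $C/\pi(\{\theta_*\})$.

*Proof.* Assumption 3 is automatic. Condition on the value of $\theta_*$ in setting (B). ∎

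**Remark 3.** The regret exponent $1/2$ is optimal, by the argument of Shamir [12]. Take $N=d=1$, the cost $x^2/2-\theta x$, and $\theta=\pm\vartheta$ with $\vartheta=cT^{-1/4}$. If an algorithm has regret at most $T\vartheta^2$ under $+\vartheta$, then $\mathbb E\sum_t(x^t)^2\le6T\vartheta^2$. The divergence between the two laws of the data is then at most $12c^4$. For small $c$, Pinsker's inequality shows that the two probabilities of $x^t$ having the wrong sign sum to at least $1/2$. So one of the two regrets is at least $T\vartheta^2/8$, which is of order $\sqrt T$.

## IV. Examples

### A. Unknown Quadratic Costs

Let $J_i(x,\theta)=\frac12x^\top P_ix+b_i^\top x+r_i$ with all coefficients unknown, as in a static version of [16]. Let $\mu<L$, and take the uniform prior on the set where $\mu I\preceq P_i\preceq LI$ and $|b_i|+|r_i|\le L$ for all $i$. No single decision identifies even the gradient, because $r_i$ is free. Setting (L) and Assumption 4 hold. So Algorithm 1 has regret $O(T^{1/2+\varepsilon})$ for every true parameter, in every dimension, and on every network satisfying Assumption 1.

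### B. A Vanishing Power Fails

Take $N=d=1$, $J(x,\theta)=x^2/2-\theta x$, $\Theta=\{\pm\frac12\}$ and $\theta_*=x_*=\frac12$. Start from $x^{t_0}=0$, with prior log-odds $1/4$ in favor of $-\frac12$. By Corollary 1, Algorithm 1 with $\beta=1$ converges to $x_*$ almost surely.

**Proposition 1.** If the power $N\beta$ is replaced by $\alpha_t$, then $\limsup_tx^t\le0$ with probability $1-O(t_0^{-1/3})$.

*Proof.* We may take $t_0$ large. The log-odds $Z_t$ and the decisions satisfy
$$Z_{t+1}=Z_t+\alpha_t\big(x^t\epsilon^t-\tfrac12(x^t)^2\big),\qquad x^{t+1}=(1-\alpha_t)x^t-\tfrac{\alpha_t}2\tanh(Z_t/2)+\sigma_t\zeta^t .$$
Put $\tilde Z_t=Z_t+\sum_{k\ge t}\alpha_kx^k\epsilon^k$. By Doob's inequality on dyadic blocks, with probability $1-O(t_0^{-1/3})$ we have $|\tilde Z_t-Z_t|\le t^{-1/3}$ for all $t\ge t_0$. Also $\tilde Z_{t+1}=\tilde Z_t-\alpha_t(x^t)^2/2$.

On that event we show by induction that
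$$|x^t|\le\tilde Z_t\le\tfrac12,\qquad1/\tilde Z_t\le5+\sum_{k<t}\alpha_k .$$
These bounds hold at $t_0$. At time $t$ they imply $1/\tilde Z_{t+1}\le1/\tilde Z_t+\alpha_t$, and
$$|x^{t+1}|\le(1-\alpha_t)\tilde Z_t+\tfrac{\alpha_t}4(\tilde Z_t+t^{-1/3})+\sigma_t\le(1-\tfrac{\alpha_t}4)\tilde Z_t\le\tilde Z_{t+1}.$$
Thus $\tilde Z_t\ge c/\log t$, and $Z_t>0$ for all $t$. Hence $x^{t+1}\le(1-\alpha_t)x^t+\sigma_t$, which gives the claim. ∎

So the identifiability assumption of [1] cannot simply be deleted for the vanishing power, and the perturbation does not by itself produce learning.

## V. Conclusion

For smooth, strongly convex costs of subpolynomial width observed in Gaussian noise, gradient descent on the believed cost generates the excitation it needs. It requires a constant likelihood power and a polynomially small tie-breaker, but no identifiability condition.

Several questions remain. Without Assumption 4, our exponent is positive but not explicit, and we do not know whether it is $1/2$. For a general prior, the guarantee covers almost every parameter rather than every parameter. We have not treated non-Gaussian noise or approximate computation of the beliefs. It would also be interesting to replace the tie-breaker by a random initial point.

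## Appendix: Proof of Lemma 3

*Step 1: a normal form.* Call a tuple $(\hat B_j)$ *split* if its matrices are block diagonal with common blocks, and on block $l$ we have $\sum_j\hat B_j^\top\hat B_j=\varrho_l^2I$ for some $\varrho_l\ge0$.

We claim that there is $a=a(d,N)\ge0$ such that the following holds for all small $\delta$. Whenever all $\|B_j\|\le1$, there are an invertible matrix $S$ and a split tuple with
$$\varrho_l\le\sqrt N,\qquad\|S\|\,\|S^{-1}\|\le\delta^{-a},\qquad\|SB_jS^{-1}-\hat B_j\|<\delta .$$

The map $P\mapsto\sum_jB_j^\top PB_j$ preserves the positive semidefinite cone. A linear map that preserves a proper cone has an eigenvector in that cone [22, Ch. 1]. Let $P$ be such an eigenvector, with eigenvalue $\varrho^2\in[0,N]$. Then $\ker P$ is invariant under every $B_j$. On the quotient by $\ker P$, in a $P$-orthonormal basis, we have $\sum_jB_j^\top B_j=\varrho^2I$.

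Repeating the argument on $\ker P$ gives a block triangular form whose diagonal part is split. Rescaling the blocks makes the off-diagonal part smaller than $\delta$. The same $S$ and $\hat B_j$ work for all nearby tuples. By compactness, the infimum of the bounds on $\|S\|\,\|S^{-1}\|$ that serve all tuples is finite.

By the Tarski–Seidenberg theorem, this infimum is a semialgebraic function of $1/\delta$. A semialgebraic function on a half-line is eventually bounded by a power [23, Prop. 2.6.1]. This proves the claim.

Set $A_0=3a+1$, and apply the claim to $T^{-2\eta}B_j$ with $\delta=T^{-3\eta}$. After scaling back,
$$SB_jS^{-1}=\hat B_j+O(T^{-\eta}),\qquad\|S\|\,\|S^{-1}\|\le T^{3a\eta},\qquad\varrho_l\le\sqrt N\,T^{2\eta}.$$
The eigenvalue hypothesis gives $c_1\le\sqrt N\max_l\varrho_l+NT^{-\eta}$, so $\max_l\varrho_l\ge c$.

Let $m_0=1/500$. There are at most $d$ blocks. So we can choose $\varrho_*\ge m_0^{3d/2}\max_l\varrho_l$ among the $\varrho_l$ such that none of them lies in $(m_0^{3/2}\varrho_*,\varrho_*)$. Replace $(u,v,\tau,\hat B_j)$ by
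$$\big(Su,\ \varrho_*^{-2/3}Sv,\ \varrho_*^{-2/3}\tau,\ \hat B_j/\varrho_*\big).$$
The new $\tau$ is at least $T^{1/3}$ and at most a constant times the old one. The system becomes
$$u_{t+1}=u_t+\tau^{-1}\Big(v_t+O\big(T^{-\eta}\max_{k\le t}|u_k|\big)\Big),\qquad v_{t+1}=v_t+\tau^{-1/2}\sum_j\big(\hat B_j+O(T^{-\eta})\big)u_t\epsilon_j^t.\tag{14}$$
Each block is now either *fast*, with $1\le\varrho_l\le C$, or *slow*, with $\varrho_l^2\le m_0^3$. Write $z=(u,v)$, with fast part $z^{\rm f}$ and slow part $z^{\rm s}$. Choose $e$ so that $Se$ lies in a fast block. Then $z_0^{\rm s}=0$.

*Step 2: Lyapunov functions.* Let
$$\mathcal L=v^\top\nabla_u+\tfrac12\sum_j(\hat B_ju)^\top\nabla_v^2\,(\hat B_ju).$$
On one fast block put $m=(\varrho_l^2/4)^{1/3}>1/2$ and $w=v+mu$. Define
$$Q=|w|^2+m^2|u|^2,\qquad\chi=\frac{|w|^2-m^2|u|^2}Q,\qquad\Gamma=\frac1{Q^2}\sum_j(w^\top\hat B_ju)^2 .$$
Since $\sum_j|\hat B_ju|^2=4m^3|u|^2$, direct computation and the Cauchy–Schwarz inequality give
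$$\mathcal LQ=2mQ,\qquad\mathcal L\log Q=2m-2\Gamma,\qquad0\le\Gamma\le m(1-\chi^2),$$
$$\mathcal L\chi=-\frac{2m^2}Q\big(2u^\top v+(4\Gamma-2m)|u|^2\big),\qquad\nabla_v\chi=\frac{2(1-\chi)w}Q .$$
Using $|u^\top v|\le3Q/(2m)$ and $|u|^2\le Q/m^2$, we get $|\mathcal L\chi|\le10m$. Therefore
$$\mathcal L\chi^2=2\chi\,\mathcal L\chi+4(1-\chi)^2\Gamma\ge4\Gamma-28m|\chi| .$$
So the function $\psi_l=\log Q+\chi^2/100$ satisfies
$$\mathcal L\psi_l\ge m\,(0.04+1.96\chi^2-0.28|\chi|)\ge0.03\,m\ge1/100 .$$

Put $\Xi=\sum_{l\text{ fast}}e^{2\psi_l}$ and $\Psi=\frac14\log\Xi$. Each term of $\Xi$ is homogeneous of degree four and extends by zero to a $C^3$ function. Because log-sum-exp is convex, $\mathcal L\Psi\ge1/200$ wherever $z^{\rm f}\ne0$.

For the slow part put $P=m_0^2|u^{\rm s}|^2+|v^{\rm s}|^2$. Then $\mathcal LP\le2m_0P$ and $\mathcal LP^2\le5m_0P^2$. Let
$$\Psi'=\tfrac14\log(\Xi+P^2),\qquad\Upsilon=\Psi'-\Psi\ge0 .$$
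By homogeneity, $|\mathcal L\Xi|\le C\Xi$. The concavity of the logarithm gives $\mathcal L\Psi'\le1/400+Ce^{-4\Upsilon}$. Hence
$$\mathcal L\Upsilon\le-1/400+Ce^{-4\Upsilon}.\tag{15}$$
Finally, $\Psi=\log|z^{\rm f}|+O(1)$ and $\Psi'=\log|z|+O(1)$. Their derivatives of order $r=1,2,3$ are $O(|z^{\rm f}|^{-r})$ and $O(|z|^{-r})$ respectively.

*Step 3: discrete time.* Let $n_1=\lceil C_1\tau\log T\rceil$, where $C_1$ is a large constant. Let $\mathsf t'$ be the minimum of $\mathsf t$, $n_1$, and the first time at which
$$|z_t^{\rm f}|<T^{-\eta/2}\max_{k\le t}|z_k|.\tag{16}$$
Before $\mathsf t'$, the error terms in (14) have size $O(T^{-\eta/2})$ relative to $|z_t^{\rm f}|$.

With probability $1-o(1)$, all noises up to time $n_1$ are at most $\log T$ in modulus. On this event, Taylor's formula gives, for $\Phi\in\{\Psi,\Psi'\}$ and $t<\mathsf t'$,
$$\Phi(z_{t+1})-\Phi(z_t)=\tau^{-1}\big(\mathcal L\Phi(z_t)+o(1)\big)+\xi_t^\Phi ,$$
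and each such increment is $o(1)$. Here $\xi_t^\Phi$ is the sum of the first-order noise term and the centered second-order noise term. It is a martingale difference with conditional variance at most $C/\tau$. By Doob's inequality, with probability $1-o(1)$, the partial sums of both sequences $\xi_t^\Phi$ stay below $\log^{2/3}T$ in modulus until $\mathsf t'$.

On these events, for $k\le t\le\mathsf t'$,
$$\Psi(z_t)-\Psi(z_k)\ge\frac{t-k}{300\,\tau}-2\log^{2/3}T.\tag{17}$$
The function $\Upsilon$ starts at zero, and by (15) its drift is negative above a constant level. Considering its last visit below that level gives $\Upsilon(z_t)\le C+4\log^{2/3}T$.

Together with (17), this shows that $\max_{k\le t}|z_k|\le T^{o(1)}|z_t^{\rm f}|$ for all $t\le\mathsf t'$. So (16) does not occur. Therefore either $\mathsf t\le n_1$, or (17) gives $|z_{n_1}|\ge T^{C_1/300-o(1)}|z_0|$.

Returning to the original coordinates costs only a fixed power of $T$, which a large $C_1$ absorbs. In the original time scale, $n_1\le\tau\log^2T$ for large $T$. This proves the lemma. ∎
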